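# Replaying a Regularized Bayesian Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy with horizon $n$ is run twice on the same potential rewards and the same random numbers, with one reward altered in the second run. Under diffusion scaling, the limiting equation of a smooth policy does not register this change. We prove that the two runs nevertheless choose different arms in a positive fraction of the rounds. The result holds for any number $K\ge2$ of arms and any smooth, nondegenerate policy that is invariant under a common shift of the posterior means. It covers the softmax policy at every temperature and Thompson sampling. It also covers the exact optimal policy of the entropy-regularized Hamilton–Jacobi–Bellman (HJB) equation, at all times for strong regularization and on a final time interval otherwise. The alteration may be of any order above $n^{-1/2}$, and this threshold is sharp.

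## 1 Introduction

Randomized bandit policies go back to Thompson (1933). When the gaps between the arms are of order $n^{-1/2}$, they can be studied in continuous time. Zhu, Izzo and Ying (2022) obtain an HJB equation for the Bayesian bandit in this regime. They observe that a deterministic optimal policy can react strongly to small perturbations, and they add an entropy term to make it more robust.

A smooth policy does have sampling probabilities that are stable in the data. This paper asks whether the resulting *run* is stable. If one recorded reward had been slightly different, with everything else unchanged, how many later decisions would have changed? The question matters for counterfactual analysis and for simulations with common random numbers. We give three results.

- For a large class of smooth policies, one reward changes order $n$ decisions, already with two arms. We find the smallest order of alteration that has this effect.
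- We construct a classical solution of the regularized HJB equation, in the range described in the abstract, and show that its policy belongs to this class.
- We show that holding each decision for a block of rounds removes the effect for blocks much longer than $\sqrt n$, but not for blocks much shorter.

Kuang and Wager (2024) and Fan and Glynn (2021) prove diffusion limits for a single run. The closest work on runs that share their randomization is that of Bender and Thuan (2024). They prove strong uniqueness for the limiting equation when the sampled coefficients are Lipschitz in mean square. With finitely many arms those coefficients are only $1/2$-Hölder, the critical exponent of Yamada and Watanabe (1971).

For diffusions that switch discontinuously between independent noises, strong solutions exist with two noises and fail with three (Tsirelson, 1997; Prokaj, 2013; Hajri and Raimond, 2016). These results might suggest that two arms are stable. We show otherwise, through a mechanism involving the pull counts.

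Other notions of bandit stability concern the variability of pull counts (Chen and Lu, 2026; Halder et al., 2026) or runs with independent rewards (Esfandiari et al., 2023). They do not address runs whose inputs agree in all but one entry.

## 2 Bayesian Bandits and Their Replays

Fix $K\ge2$ and an environment $\theta\in\mathbb R^K$, and put $h=n^{-1/2}$. In round $i$, arm $k$ would pay $X^i_k\sim\mathcal N(h\theta_k,1)$. These potential rewards are independent.

The state is $x=(s,q)$. Pulling arm $k$ adds $hX_k^i$ to $s_k$ and $h^2$ to $q_k$. Play ends when the time $t=\sum_kq_k$ reaches $1$. Under independent priors $\theta_k\sim\mathcal N(\alpha_k/\beta_k,1/\beta_k)$, the posterior means are
$$\mu_k=\frac{s_k+\alpha_k}{q_k+\beta_k}.$$

A policy is a measurable map $\pi$ from states to probability vectors, independent of $n$. Given independent uniform seeds $U^i$, the arm $A^i$ is the least $k$ with $U^i\le(\pi_1+\dots+\pi_k)(x^{i-1})$. If probability vectors $p,p'$ are sampled with one seed, then
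$$\tfrac12|p-p'|\le\mathbb P(\text{the arms differ})\le C|p-p'|.\tag{1}$$

We count rounds from the moment of the alteration. The original run starts at $x^0$. Its *replay* starts at the state $x'^0$ in which one reward of arm 1 is larger by $\epsilon_n$, so that $s_1'^0=s_1^0+h\epsilon_n$. Both runs use the same $X^i_k$ and $U^i$.

Round $i$ is a *mismatch* if $A^i\ne A'^i$. Let $I_i$ be its indicator, let $M_i=I_1+\dots+I_i$, and let $M$ be the total number of mismatches.

## 3 Instability of Smooth Policies

### 3.1 An illustrative example

Consider first a two-armed policy that ignores the pull counts.

**Proposition 1.** *Let $K=2$, $\lambda>0$, $\pi_k\propto e^{s_k/\lambda}$, $x^0=0$ and $\epsilon_n=1$. Then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\mathbb P\Big(\frac1A\le\frac{M\log^2n}{n}\le A\Big)=1.$$

Appendix A contains the proof. This policy is stable, but only by a logarithmic factor.

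Informally, the difference between the two sampling probabilities moves only at mismatches, and mismatches occur at a rate proportional to that difference. The runs therefore stall whenever the difference is near zero, and the stalling produces the logarithm.

Now replace $s_k$ by $\mu_k$. Earlier mismatches leave the runs with different counts, so they give different weights to the same new reward. The difference then moves even in rounds where the runs agree. The next theorem shows that this removes the logarithm.

### 3.2 The general case

Call $\pi$ *regular* at a state $x_*$ with time $t_*<1$ if the following hold.

1. Near $x_*$, $\pi$ is the restriction of a $C^3$ function, and $\pi_k(x_*)>0$ for every $k$.
2. Near $x_*$, $\pi$ depends only on $q$ and the differences $\mu_j-\mu_k$.
3. The matrix $\partial_s\pi(x_*)$ has the largest possible rank, $K-1$.

**Theorem 2.** *Let $K\ge2$, let $\pi$ be regular at $x_*$, and let $x^0\to x_*$ as $n\to\infty$. If $|\epsilon_n|\le1$ and $\sqrt n|\epsilon_n|\to\infty$, then*
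$$\lim_{\delta\to0}\liminf_{n\to\infty}\mathbb P(M\ge\delta n)=1.\tag{2}$$
*Moreover, for some $c>0$ and all large $n$, the unscaled cumulative rewards of the two runs differ by at least $c\sqrt n$ with probability at least $c$.*

*Conversely, if $\pi$ is uniformly Lipschitz in $s$ from the starting time on, then $\mathbb P(M\ge1)\le C\sqrt n|\epsilon_n|$.*

Here $\sqrt n$ is also the scale of the regret. By a subsequence argument, (2) is uniform over compact sets of regular states. For a policy that is regular everywhere, the altered reward may thus be the one observed in any round up to $t_0n$, for fixed $t_0<1$.

By contrast, the limit of a single run solves
$$dq_k=\pi_k\,dt,\qquad ds_k=\theta_k\pi_k\,dt+\sqrt{\pi_k}\,dB_k.$$
For a smooth positive policy, this solution depends continuously on its initial state.

### 3.3 Three common policies

**Softmax.** The regularized policy that Zhu et al. use for normal rewards is $\pi_k\propto e^{\mu_k/\lambda}$ with $\lambda>0$.

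**Thompson sampling.** Here $\pi_k$ is the posterior probability that arm $k$ is best.

Both policies are smooth, positive, shift invariant and Lipschitz in $s$. In both cases $\partial_\mu\pi$ is symmetric, with zero row sums and negative off-diagonal entries, so it has rank $K-1$. Both are therefore regular at every state with $t<1$.

**The exact regularized optimum.** In the variables $(t,\mu,q)$, the regularized HJB equation is
$$\partial_tv+\lambda\log\sum_ke^{H_k/\lambda}=0,\qquad H_k=\mu_k+\partial_{q_k}v+\frac{\partial^2_{\mu_k}v}{2(q_k+\beta_k)^2},\qquad v|_{t=1}=0.\tag{3}$$
Its policy is $\pi^\lambda_k\propto e^{H_k/\lambda}$. Theorem 6 of Zhu et al. identifies this policy with softmax. Their argument uses that posterior means are martingales, which does not exclude a gain from learning, so we treat $\pi^\lambda$ separately.

**Proposition 3.** *For each $\lambda>0$ there is $\tau_\lambda>0$ such that the regularized value function is a classical solution of (3) for $t>1-\tau_\lambda$. On this region $\pi^\lambda$ is uniformly Lipschitz in $s$ and regular at every state with $t<1$. For all sufficiently large $\lambda$, one can take $\tau_\lambda>1$.*

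The proof is in Appendix B.

## 4 How the Disagreement Grows

### 4.1 Localization

Throughout, $n$ is large, and $c,C>0$ are independent of $n$ and of the integer $m\in[1,n]$ below. The likelihood ratio between the potential rewards under $\theta$ and under $0$ has second moment at most $e^{|\theta|^2}$ in either direction. Hence $\mathbb P_\theta(E)\le C\mathbb P_0(E)^{1/2}$ and conversely, and we may take $\theta=0$.

Let $\mathcal F_i$ be generated by the rewards up to round $i$ and the seeds up to round $i+1$. Write $\partial_k=\partial_{s_k}$ and $d=\min(2,K-1)$.

The kernel of $\partial_s\pi(x_*)$ is spanned by $(q_k+\beta_k)_k$, so any $d$ of its columns are independent. We can therefore choose a ball $\mathcal U\subset\{t<1\}$ around $x_*$ with the following properties for $x,x'\in\mathcal U$.

- **(U1)** $\pi_k\ge c$, and $\bar\pi_k=\sup_{\mathcal U}\pi_k$ satisfies $\sum_{k\ne j}\bar\pi_k\le1-c$ for each $j$.
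- **(U2)** $|\pi(x)-\pi(x')|\ge c|x-x'|$ if $x,x'$ differ only in $d$ of the coordinates $s_k$.
- **(U3)** $|\partial_k\pi|\ge c$. If $K\ge3$ and $j\ne k$, the Gram matrix of $\partial_j\pi(x)$ and $\partial_k\pi(x')$ has eigenvalues at least $c$.

Let $\zeta_\infty$ be the first $i$ at which either state leaves $\mathcal U$. Let $\zeta_m$ be the earlier of $\zeta_\infty$ and the $m$-th mismatch. Doob's inequality gives $\mathbb P(\zeta_\infty\le un)\le Cu$, so
$$\mathbb P(M<m)\le Cu+\mathbb P(\zeta_m>un)\qquad(u>0).\tag{4}$$

It remains to bound $\zeta_m$. We follow the quantities
$$y^i=\frac{\pi(x^i)-\pi(x'^i)}h,\qquad V^i=\partial_s\pi(x^i)-\partial_s\pi(x'^i),\qquad D^i=\frac{s^i-s'^i}h.$$
At the exit round, we evaluate these using an extension of $\pi|_{\mathcal U}$ with three bounded derivatives. By (1), for $A>0$,
$$\mathbb E\,\#\{i\le\zeta_m:|y^{i-1}|\ge A\}\le4\sqrt n\ \mathbb E\sum_{i\le\zeta_m}\frac{I_i}{A+|y^{i-1}|}.\tag{5}$$

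When $K=2$ and $\mathcal U$ is small, two states in $\mathcal U$ with the same time also satisfy
$$c|q-q'|\le|V|\le C(h|y|+|q-q'|).\tag{6}$$
Indeed, $\pi_1=F(q,\mu_1-\mu_2)$ with nonzero derivative in the last argument. The lower bound follows from $-\partial_1\pi_1/\partial_2\pi_1=(q_2+\beta_2)/(q_1+\beta_1)$. The upper bound holds because $\mu_1-\mu_2$, and hence $\partial_s\pi$, is a Lipschitz function of $(q,\pi_1)$.

### 4.2 Four estimates

**Lemma 4.** *Uniformly in $a\in\mathbb R^K$,*
$$\mathbb E\sum_{i\le\zeta_m}\big(I_i+|V^{i-1}|^2\big)\mathbf 1\{|y^{i-1}-a|\le1\}\le C\sqrt m.\tag{7}$$
*For $1\le A\le\sqrt n$,*
$$\mathbb E\sum_{i\le\zeta_m}\frac{I_i}{A+|y^{i-1}|}\le\begin{cases}C\sqrt m,&K\ge3,\\ C\sqrt m\,\log(2\sqrt n/A),&K=2.\end{cases}\tag{8}$$

These bounds do not control rounds in which both $y$ and $V$ are small. Call round $i$ *idle* if $I_i=0$, $|y^{i-1}|\le1$ and $|V^{i-1}|^2\le h$.

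The *stretch* after a mismatch $\tau\le\zeta_m$ consists of the consecutive agreeing rounds that follow it, up to $\zeta_m$. Let $T$ be its length and $T_0$ its number of idle rounds.

**Lemma 5.** *For $r\ge1$, $\ \mathbb P(T\ge r\mid\mathcal F_{\tau-1})\le C(\sqrt n/r)^d$.*

**Lemma 6.** *If $K\ge3$, then $\mathbb E[T_0\mid\mathcal F_{\tau-1}]\le C\sqrt n/(1+|y^{\tau-1}|)$. If $K=2$, the same bound holds with an extra factor $\log^3n$.*

Each round $i\in(\zeta_1,\zeta_m]$ is a mismatch, is idle, has $|y^{i-1}|>1$, or has $|y^{i-1}|\le1$ and $|V^{i-1}|^2>h$. There are at most $m$ rounds of the first kind. The others are bounded by Lemma 6, (5), (7) and (8). Thus
$$\mathbb E(\zeta_m-\zeta_1)\le\begin{cases}C\sqrt{nm},&K\ge3,\\ C\sqrt{nm}\,\log^4n,&K=2.\end{cases}\tag{9}$$

The last estimate uses the pull counts to remove the logarithms.

**Lemma 7.** *If $K=2$ and $\delta$ is small, then*
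$$\limsup_{n\to\infty}\mathbb P\big(\zeta_{\lceil\delta n\rceil}-\zeta_1>2\delta^{1/4}n\big)\le C\delta^{1/50}.$$

Appendices C–F prove the four lemmas in order.

### 4.3 Proof of Theorem 2

Before the first mismatch, the states differ only by $h\epsilon_n$ in $s_1$. The upper bound in (1), summed over at most $n$ rounds, proves the converse statement.

The lower bound in (1) and (U2) give $\mathbb E\zeta_1\le C\sqrt n/|\epsilon_n|=o(n)$. Apply (4) with $m=\lceil\delta n\rceil$ and $u=3\delta^{1/4}$. Then (2) follows from (9) when $K\ge3$ and from Lemma 7 when $K=2$.

The difference of the cumulative rewards is the final value $\Delta$ of $\sum_kD_k^i$. This martingale has conditionally Gaussian increments of variance $2I_i$. Hence $\mathbb E\Delta^2\ge2\mathbb EM\ge cn$ and $\mathbb E\Delta^4\le Cn^2$. The Paley–Zygmund inequality completes the proof. ∎

## 5 Holding Decisions

Suppose that the policy makes $N$ decisions and keeps each sampled arm for $b=n/N$ rounds.

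**Corollary 8.** *Let $\pi$ be uniformly Lipschitz in $s$ and regular at $x_*$. Let $x^0\to x_*$ be a state at the end of a block, alter one reward by $1$, and let $N\to\infty$. If $N/\sqrt n\to0$, the runs make identical choices with probability tending to one. If $N/\sqrt n\to\infty$, then (2) holds.*

*Proof.* A block sum divided by $\sqrt b$ has law $\mathcal N(\theta_k/\sqrt N,1)$. The blocked problem is therefore the model of Section 2 with horizon $N$ and alteration $b^{-1/2}$. Apply Theorem 2, noting that $\sqrt N\,b^{-1/2}=N/\sqrt n$. ∎

## 6 Discussion

Smooth sampling probabilities do not make a realized run stable. We note the reach and the limits of this conclusion.

- **Other samplers.** For $K\ge3$, the proof of (2) uses only the lower bound in (1). It therefore applies to every way of sampling an arm from a fresh seed in each round.
- **Shift invariance.** For $K\ge3$, this assumption serves only to make any two columns of $\partial_s\pi$ independent. For $K=2$ it cannot be dropped, by Proposition 1.
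- **Cases not covered.** We have not proved regularity of $\pi^\lambda$ at early times for small $\lambda$. We also assume Gaussian rewards that are indexed by round and independent across arms. Indexing rewards by pull count defines a different replay, about which we make no claim.

## Appendices

### A. Proof of Proposition 1

Take $\theta=0$, and define $D$ and $\zeta_m$ as in Section 4.1 with $x_*=0$. The martingale $W=D_1-D_2$ changes only at mismatches, by $\pm(X_1^i+X_2^i)$. Its successive values form a Gaussian random walk $w_0=-1,w_1,\dots$, which we continue independently after the last mismatch. The mismatch probability is at most $Ch|W|$, and inside $\mathcal U$ it is at least $ch|W|$.

*Lower bound.* The density of $w_l$ is at most $l^{-1/2}$ for $l\ge1$. Hence $\mathbb P(\min_{l<m}|w_l|<1/m)\le Cm^{-1/2}$, and
$$\mathbb E\,\#\{i\le\zeta_m:|W^{i-1}|\ge1/m\}\le C\sqrt n\ \mathbb E\sum_{l<m}\frac{\mathbf 1\{|w_l|\ge1/m\}}{|w_l|}\le C\sqrt{nm}\,\log n.$$
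With $m=\lceil\delta n/\log^2n\rceil$ and $u=\delta^{1/4}$, (4) gives $\mathbb P(M<m)\le C\delta^{1/4}+o(1)$.

*Upper bound.* We use a Yamada–Watanabe test function. Let $\psi$ be even and $C^1$, with $\psi(0)=0$ and
$$\psi''(z)=\frac{\mathbf 1\{|z|\le n^{1/4}\}}{(1+|z|)\log n}.$$
Then $\psi(z)\le|z|\le4\psi(z)+n^{1/4}$. By Taylor's formula and $1+|z|\le(1+|z+v|)(1+|v|)$, a mismatch increases $\psi(W)$ by at most $C/((1+|W|)\log n)$ in conditional mean. Each round thus contributes at most $Ch/\log n$, and the final value of $|W|$ has mean at most $C\sqrt n/\log n$.

By Doob's inequality, $\max_{l\le M}|w_l|\ge A\sqrt n/\log n$ has probability at most $C/A$. For $m=\lceil A^4n/\log^2n\rceil$, the event $|w_m|<A\sqrt n/\log n$ also has probability at most $C/A$. Hence $\mathbb P(M\ge m)\le C/A$. ∎

### B. Proof of Proposition 3

Set $z=\mu/\lambda$, $\tau=1-t$, $\chi=\lambda^{-2}$ and $\Lambda(z)=\log\sum_ke^{z_k}$. Extend $a_k=\frac12(q_k+\beta_k)^{-2}$ from $[0,1]$ to a smooth, positive, periodic function of $q_k$. With $v=\lambda(\tau\Lambda+w)$, equation (3) is the case $\nu=0$ of
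$$\partial_\tau w=\nu\Delta w+\Lambda(z+P)-\Lambda(z),\qquad P_k=\partial_{q_k}w+\chi a_k\partial_{z_k}^2(w+\tau\Lambda),\qquad w|_{\tau=0}=0,$$
where $\Delta$ acts on $(z,q)$.

For $\nu>0$ this equation is uniformly parabolic. Its nonlinearity is smooth, with bounded derivatives whenever $(Dw,D^2w)$ is bounded. Standard local theory and Schauder estimates (Lunardi, 1995, Chapters 5 and 8) give a unique solution with bounded derivatives of all orders, which continues as long as its spatial $C^3$ norm stays bounded. By uniqueness, $w$ is invariant under $z\mapsto z+c\mathbf 1$.

We now derive a bound independent of $\nu$ by Bernstein's method. With multi-indices $\gamma$ in $(z,q)$, put
$$\Theta=\sum_{|\gamma|\le10}(\partial^\gamma w)^2,\qquad Z_k^2=\sum_{|\gamma|\le10}(\partial_{z_k}\partial^\gamma w)^2,$$
$$p=\nabla\Lambda(z+P),\qquad\mathcal L=\nu\Delta+\sum_kp_k(\partial_{q_k}+\chi a_k\partial_{z_k}^2).$$
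Constants in this proof depend only on $K$, $\beta$ and an upper bound for $\chi$. While $\Theta\le1$, we claim that for $|\gamma|\le10$,
$$|(\partial_\tau-\mathcal L)\partial^\gamma w|\le C\Big(\chi+\sqrt\Theta+\chi\sum_kp_kZ_k\Big).$$

To check this, expand $\partial^\gamma[\Lambda(z+P)-\Lambda(z)]$ by the chain rule. All derivatives of $\Lambda$ of positive order are bounded, and derivatives of $P$ of order at most 8 are $O(\chi+\sqrt\Theta)$. Only two kinds of terms need further attention.

- The term $p\cdot\partial^\gamma P$ equals $(\mathcal L-\nu\Delta)\partial^\gamma w$ up to the stated error.
- Elsewhere, a ninth derivative of $P_k$ occurs only when $|\gamma|=10$. It has size $O(\chi+\sqrt\Theta+\chi Z_k)$ and is multiplied by row $k$ of $\nabla^2\Lambda(z+P)$, which is $O(p_k)$.

This proves the claim. Since $a_k\ge c$, it follows that
$$(\partial_\tau-\mathcal L)\Theta\le C\sqrt\Theta\Big(\chi+\sqrt\Theta+\chi\sum_kp_kZ_k\Big)-2\chi\sum_kp_ka_kZ_k^2\le C(\Theta+\chi^2).$$
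The maximum principle gives $\Theta\le\chi^2(e^{C\tau}-1)$. Hence $\Theta\le\frac12$ and $\|\partial_zP\|\le\frac12$ on an interval $[0,\tau_\lambda]$ independent of $\nu$. For small $\chi$ we can take $\tau_\lambda=2$.

Let $\nu\to0$ along a subsequence, using the Arzelà–Ascoli theorem. The limit solves (3), is shift invariant, and has nine bounded continuous spatial derivatives. The equation exchanges one time derivative for two spatial ones, so $P$ is jointly $C^3$.

By Itô's formula and the variational formula for $\Lambda$, no control earns more than $v$, and the Lipschitz feedback $\pi^\lambda=\nabla\Lambda(z+P)$ attains it. Finally, $\partial_z\pi^\lambda=\nabla^2\Lambda(z+P)(I+\partial_zP)$ is bounded and has rank $K-1$. ∎

### C. Proof of Lemma 4

The argument is a discrete form of Tanaka's bound on local time. For $i\le\zeta_m$, write $j=A^i$ and $k=A'^i$. Taylor's formula gives $y^i-y^{i-1}=g^i+R^i$, where
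$$g^i=X_j^i\,\partial_j\pi(x^{i-1})-X_k^i\,\partial_k\pi(x'^{i-1}),\qquad|R^i|\le Ch(1+|X^i|^2)\big(I_i+|x^{i-1}-x'^{i-1}|\big).\tag{10}$$
When $j=k$, this uses that the Taylor remainder is Lipschitz in the base point.

The martingale $D$ has $|D^0|\le1$ and total conditional variance $2M_i$. Also $|q^i-q'^i|\le2h^2M_i$. Therefore $\mathbb E\max_{i\le\zeta_m}|x^i-x'^i|^2\le Ch^2m$. Since $\zeta_m\le n$, we obtain
$$\mathbb E\Big|\sum_{i\le\zeta_m}g^i\Big|+\mathbb E\sum_{i\le\zeta_m}|R^i|\le C\sqrt m.\tag{11}$$

Given $\mathcal F_{i-1}$, the vector $g^i$ is centered Gaussian with bounded covariance $\Sigma_i$. Let $\sigma_i$ be the second largest eigenvalue of $\Sigma_i$, and put $\psi(y)=\sqrt{1+|y-a|^2}$. The Hessian of $\psi$ has one eigenvalue $\psi^{-3}$, and the others equal $\psi^{-1}$. Thus
$$\operatorname{tr}(\Sigma_i\nabla^2\psi)\ge\max\{\psi^{-3}\operatorname{tr}\Sigma_i,\ \psi^{-1}\sigma_i\}.$$
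Gaussian interpolation and Jensen's inequality give, conditionally on $\mathcal F_{i-1}$,
$$\mathbb E\psi(y+g^i)-\psi(y)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma_i\nabla^2\psi(y+\sqrt u\,g^i)\big)\,du\ge c\Big(\frac{\operatorname{tr}\Sigma_i}{\psi(y)^3}+\frac{\sigma_i}{\psi(y)}\Big).$$
Take $y=y^{i-1}$ and sum over $i\le\zeta_m$. Since $\psi$ is 1-Lipschitz, (11) bounds the expected sum by $C\sqrt m$.

At a mismatch, $\operatorname{tr}\Sigma_i\ge c$. If both runs pull arm $k$, then $\operatorname{tr}\Sigma_i$ is the squared length of column $k$ of $V^{i-1}$. The original run pulls each arm with probability at least $c$, so averaging over the seed proves (7).

If $K\ge3$, then (U3) gives $\sigma_i\ge cI_i$, and taking $a=0$ proves (8). If $K=2$, then $y$ lies on a line and $|y|\le2\sqrt n$. Summing (7) over unit intervals of this line, with weights $(A+|a|)^{-1}$, proves (8). ∎

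### D. Proof of Lemma 5

Let $\omega_r(x,x')$ be the probability that runs started at $x,x'$ agree for $r$ rounds and lie in $\mathcal U$ before each of those rounds.

*Step 1: a random starting state.* Let $u\in\mathbb R^d$ have a law $\gamma$ with density at most 1, and add $hu$ to $d$ of the coordinates $s'_k$. We claim that
$$\int\omega_r(x,x'+hu)\,\gamma(du)\le C(hr)^{-d}.\tag{12}$$

Run all these starting states on the same rewards and seeds. Let $J_i$ be the set of $u$ for which the event defining $\omega_i$ holds. For $u,v\in J_i$, the two corresponding states still differ by exactly $h(u-v)$. If either is outside $\mathcal U$, it is removed in the next round. Otherwise, by (U2) and (1), they choose different arms with probability at least $ch|u-v|$, and then at least one is removed. In both cases the pair loses a member with probability at least $ch\min(1,|u-v|)$.

By the density bound, at least half the mass of $J_i$ lies at distance at least $c\gamma(J_i)^{1/d}$ from any given point. So $f_i=\mathbb E\gamma(J_i)^2$ satisfies
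$$f_i-f_{i+1}\ge ch\,\mathbb E\gamma(J_i)^{2+1/d}\ge ch\,f_i^{1+1/(2d)}.$$
It follows that $f_r^{-1/(2d)}\ge chr$. The left side of (12) is at most $f_r^{1/2}$, which proves the claim.

*Step 2: the randomness supplied by a mismatch.* Let $j=A^\tau$, $k=A'^\tau$, $\xi=X_j^\tau$ and $\xi'=X_k^\tau$. If $d=1$, condition on $\xi$ and apply (12) with $u=\xi'$.

Let $d=2$, and assume $r>4$. By (U1), the probability that the stretch begins with at least $r/2$ pulls of arms other than $j$ is at most $(1-c)^{r/2}$.

Otherwise, on $\{T\ge r\}$, it begins with arms $a_1,\dots,a_p,j$, where $p<r/2$ and all $a_l\ne j$. Call their rewards $\xi_1,\dots,\xi_p,\xi_0$. Restricted to the event that this sequence occurs, the law of $(\xi,\xi',\xi_0,\dots,\xi_p)$ is at most $\prod_l\bar\pi_{a_l}$ times the standard Gaussian law.

Under that Gaussian law, condition on $\xi_1,\dots,\xi_p$ and $\xi+\xi_0$. This fixes the state of the original run. The replay is a fixed state shifted by $h(\xi_0,\xi')$ in coordinates $j,k$, and $(\xi_0,\xi')$ has conditional density at most 1. By (12) and (U1),
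$$\mathbb P(T\ge r\mid\mathcal F_{\tau-1})\le(1-c)^{r/2}+C(hr)^{-2}\sum_{p\ge0}(1-c)^p\le C(hr)^{-2}.\qquad∎$$

### E. Proof of Lemma 6

Work conditionally on $\mathcal F_{\tau-1}$, and put $\rho=|y^{\tau-1}|\le2/h$. Lemma 5 gives $\|T\|_{3/2}\le C\sqrt n$ if $K\ge3$, and $\mathbb ET\le C\sqrt n\log n$ if $K=2$. We may therefore assume that $\rho$ exceeds a large constant.

The matrix $V$ is Lipschitz in the two states. Up to round $\tau+\lceil\rho\sqrt n\rceil$, the $s$-coordinates move as conditionally Gaussian martingales of total variance at most $Ch\rho$. The $q$-coordinates move by at most $Ch\rho\le C\sqrt{h\rho}$. Hence, outside an event of probability $Ce^{-c\sqrt\rho}$,
$$|V^i-V^{\tau-1}|\le\tfrac12\sqrt h\,\rho^{3/4}\quad\text{throughout these rounds.}\tag{13}$$

*Case 1: $|V^{\tau-1}|\le\sqrt h\,\rho^{3/4}$.* Sum (10) over round $\tau$ and the first $\min(T,\lceil\sqrt n\rceil)$ rounds of the stretch, stopping if (13) fails. The Gaussian part has total conditional variance at most $C\rho^{3/2}$. The sum of the $|R^i|$ is at most $C$ times an average of variables $1+|X^i|^2$, so it has an exponential tail. Thus $|y|\ge\rho/2>1$ throughout, except with probability $Ce^{-c\sqrt\rho}$.

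The probability of $\lceil\sqrt n\rceil$ successive agreements while $|y|\ge\rho/2$ is at most $e^{-\rho/4}$. Therefore $\mathbb P(T_0>0)\le Ce^{-c\sqrt\rho}$.

*Case 2: $|V^{\tau-1}|>\sqrt h\,\rho^{3/4}$.* Under (13), none of the first $\lceil\rho\sqrt n\rceil$ rounds is idle. So $T_0\le(T-\rho\sqrt n)^+$.

For $K\ge3$, Hölder's inequality and Lemma 5 give, in both cases,
$$\mathbb ET_0\le C\|T\|_{3/2}\,e^{-c\sqrt\rho/3}+\mathbb E(T-\rho\sqrt n)^+\le C\sqrt n/\rho.$$

For $K=2$, note that $q-q'$ is constant along the stretch. If an idle round occurs, (6) gives $|q^\tau-q'^\tau|\le C\sqrt h$. A second use of (6) gives $|V^{\tau-1}|\le C(h\rho+\sqrt h)\le\sqrt h\,\rho^{3/4}$. So $T_0=0$ in Case 2, and
$$\mathbb ET_0\le C\min\{\sqrt n\log n,\ ne^{-c\sqrt\rho}\}\le\frac{C\sqrt n\log^3n}{1+\rho}.\qquad∎$$

### F. Proof of Lemma 7

The idea is that $y$ and $q-q'$ are rarely small at the same time, because $q-q'$ accumulates the signs of $y$.

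Consider the stages $m=2^j\lceil n^{0.9}\rceil$, $j\ge0$, and put
$$\eta=m/n,\qquad\kappa=\eta^{1/50},\qquad H_m=\{\zeta_m-\zeta_1\le n\eta^{1/4}\}.$$
By (9), $H_m$ has probability tending to one at the first stage. It suffices to prove
$$\mathbb P(H_m\setminus H_{2m})\le C\kappa\qquad\text{for all stages }m<\delta n,\tag{14}$$
since these bounds sum to at most $C\delta^{1/50}$. If $\zeta_1$ is not a mismatch, every $H_m$ holds. We therefore assume that it is, and condition on the history and seed before its rewards are revealed.

*Step 1: a random walk indexed by mismatches.* Let $x^\circ=x^{\zeta_1-1}$, $Y=y_1$ and $Q=n(q_1-q_1')$. At a mismatch, the run with the larger $\pi_1$ pulls arm 1. So $Q$ changes by $\operatorname{sgn}Y^{i-1}$, and $D$ changes by $\operatorname{sgn}(Y^{i-1})(X_1^i,-X_2^i)$.

The sums $S_l$ of the first $l$ changes of $D$ form a standard Gaussian walk in the plane, which we continue independently after the last mismatch. Put
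$$w_l=\nabla_s\pi_1(x^\circ)\cdot S_l,\qquad\widetilde Q_l=\sum_{0\le j<l}\operatorname{sgn}w_j.$$
The steps of $w$ have variance between $c$ and $C$. If $\zeta_1\le i<\zeta_\infty$ and $M_i=l$, the mean value theorem gives
$$|Y^i-w_l|\le C\big(1+(|x^i-x^\circ|+|x'^i-x^\circ|)\,|S_l|+hl\big).\tag{15}$$

*Step 2: a likely event.* Let $G_m$ be the event that the following hold.

- **(a)** $|S_l|\le\sqrt m/\kappa$ for $l\le2m$, and both runs stay within $\eta^{1/8}/\kappa$ of $x^\circ$ from round $\zeta_1$ to round $\zeta_1+2n\eta^{1/4}$.
- **(b)** At most $\kappa^2m$ indices $0\le l\le2m$ have $|w_l|\le\kappa^3\sqrt m$.
- **(c)** No $l\in[m,2m]$ has both $|w_l|\le\kappa\sqrt m$ and $|\widetilde Q_l|\le3\kappa^2m$.

By Doob's inequality, (a) fails with probability at most $C\kappa^2$. The count in (b) has mean at most $C\kappa^3m$, so (b) fails with probability at most $C\kappa$.

For (c), we use two results of Sparre Andersen on walks with continuous symmetric steps (Feller, 1971, XII.7–8). First, jointly with $w_l$, the number of positive terms among $w_1,\dots,w_l$ has the same law as the position of the maximum of $w_0,\dots,w_l$. Second, the probability of staying positive for $k$ steps is at most $k^{-1/2}$.

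Fix $k\in[l/4,3l/4]$. A maximum at $k$ imposes a one-sided condition on the first $k$ steps read backwards, and another on the next $\lfloor(l-k)/2\rfloor$ steps. The sum of the remaining steps has density at most $Cl^{-1/2}$. Hence
$$\mathbb P(\text{exactly $k$ positive terms},\ |w_l|\le z)\le Cz\,l^{-3/2}.$$
For each $l\in[m,3m]$, summing over the $O(\kappa^2m)$ relevant values of $k$ gives
$$\mathbb P\big(|\widetilde Q_l|\le5\kappa^2m,\ |w_l|\le C\kappa\sqrt m\big)\le C'\kappa^3.$$

After a first violation of (c), this last event occurs at the next multiple of $\lceil\kappa^2m\rceil$ with conditional probability at least $1/2$. There are $O(\kappa^{-2})$ such multiples in $[m,3m]$. Altogether, $\mathbb P(G_m^c)\le C\kappa$.

*Step 3: the duration of a stage.* Assume $G_m$, and consider $i$ with $\zeta_1\le i<\zeta_{2m}$ and $i\le\zeta_1+2n\eta^{1/4}$. By (15) and (a), for small $\delta$,
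$$|Y^i-w_{M_i}|\le C\kappa^4\sqrt m\le\kappa^3\sqrt m.$$
The signs summed in $Q^i$ and in $\widetilde Q_{M_i}$ therefore agree except at the indices counted in (b). So $|Q^i-\widetilde Q_{M_i}|\le2\kappa^2m$. If also $i\ge\zeta_m$, then (c) shows that $|Y^i|\ge\kappa\sqrt m/2$ or $|Q^i|\ge\kappa^2m$.

Set $A=\sqrt n(\kappa^2\eta)^2$, which lies in $[1,\kappa\sqrt m/2]$. By (6), every such $i$ satisfies
$$|y^i|\ge A\qquad\text{or}\qquad|V^i|\ge c\kappa^2\eta.\tag{16}$$

Let $N_m$ count all $i<\zeta_{2m}$ that satisfy (16). Bound those with $|y^i|\ge A$ by (5) and (8). Bound the others by summing (7) over $O(A)$ unit intervals. This gives
$$\mathbb EN_m\le C\sqrt{nm}\,\log\frac{2\sqrt n}{A}+\frac{CA\sqrt m}{(\kappa^2\eta)^2}\le Cn\sqrt\eta\,\log\frac1\eta.$$

On $(G_m\cap H_m)\setminus H_{2m}$, every $i$ with $n\eta^{1/4}\le i-\zeta_1\le n(2\eta)^{1/4}$ is counted, so $N_m\ge n\eta^{1/4}/10$. By Markov's inequality, this has probability at most $C\eta^{1/4}\log(1/\eta)\le C\kappa$. This proves (14). ∎
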